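# Globally optimal scheduling policy design for threads with bounded run-times

Claude

*Autonomous unpublished manuscript*

**Abstract:** Non-preemptive threads with independent, bounded integer run-times can be kept near a rational utilisation target by solving a Markov decision process with infinitely many states. Glaubius et al. (2009) reduced this process to a smaller but still infinite wrapped model, and argued that their expanding state policy iteration (ESPI) algorithm halts at a locally optimal policy. We show that the process reduces exactly to an explicit finite model. Its states and actions are the same for every discount factor and for all run-time distributions with a given maximum. This yields an algorithm that always halts at a globally optimal policy. For a fixed number of threads, started from zero utilisation, it takes time polynomial in the period, the maximum run-time and the input length. We also show that ESPI, with a greedy default policy and standard tie-breaking, can halt at a suboptimal policy and can cycle forever.

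**Keywords:** Markov decision processes; policy iteration; proportional-share scheduling; state space reduction.

## 1 Introduction

A system that runs without supervision often has to divide one resource among several activities in fixed proportions. When those activities cannot be preempted and their durations are random, the proportions cannot be met exactly. Each dispatch must then weigh the error it causes now against the errors it makes likely later.

Tidwell et al. (2008) and Glaubius et al. (2008, 2009) formulated this problem as a Markov decision process (MDP) whose state records how long each thread has held the resource. Because the state space is infinite, the standard exact solution methods do not apply directly.

### 1.1 Limitations of existing results

Glaubius et al. (2009) proved that the optimal value function is periodic, so that the state space can be wrapped. Infinitely many states remain. Their ESPI algorithm therefore improves a policy only on the states that the policy reaches. They proved that each iteration is finite for suitable default policies, and argued informally that the number of iterations is finite too. The output is guaranteed only to be locally optimal, although they suggested that the structure of the problem should make it globally optimal.

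The obstacle to an exact method is that running an overutilised thread reveals a run-time, and this information can be useful later. One cannot simply exchange that job with a later one, since the decisions in between may depend on its outcome.

### 1.2 Solution approach

We overcome this obstacle by simulating postponed jobs, and then bounding the cost of returning from the simulated schedule to the real one. Section 3 defines the model, which has $n$ threads, independent run-times in $\{1,\dots,\beta\}$, and rational target shares, the smallest of which is $\varepsilon$.

Section 4 contains our main result. We give an explicit test on actions, and show that any policy whose first action fails the test is beaten by another policy *at every horizon simultaneously* (Theorem 1). Removing these actions leaves an exact finite model (Theorem 2). From zero utilisation, every optimal policy stays within $O(n^2\beta^3/\varepsilon)$ of the target, whatever the discount factor and the run-time distributions. The same model also solves the average cost problem.

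In Section 5 we give instances on which ESPI is suboptimal or fails to halt (Theorem 3), and then an expanding state algorithm that has neither defect (Theorem 4). Section 6 discusses tightness and verification, and Section 7 concludes.

## 2 Related work

### 2.1 Proportional-share scheduling

The closest work is Glaubius et al. (2009). Later papers on the same model address learning unknown run-time distributions (Glaubius et al., 2010a) and parametric policies (Glaubius et al., 2010b), and rely on approximation. We know of no earlier exact finite reduction of this model that is uniform in the discount factor.

For unit run-times much more is known. Tijdeman (1980) and Steiner and Yeomans (1993) bound the achievable deviation. Kubiak and Sethi (1991) minimise total deviation through an assignment problem, and Kubiak (2003) shows that cyclic sequences are optimal. The question of information does not arise in these deterministic problems.

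One stage of our construction serves the thread with the least usage per unit of share, as in start-time fair queueing (Goyal et al., 1997). Coupling and interchange arguments are standard in queueing control (Liu et al., 1995).

### 2.2 Large state spaces

Leizarowitz and Shwartz (2008) embed countable average cost MDPs exactly in finite ones, under recurrence assumptions, by summarising excursions outside a finite set. In our setting we show that optimal policies make no such excursions.

Solving an MDP on a growing envelope of states goes back to Dean et al. (1995). LAO* (Hansen and Zilberstein, 2001) obtains optimality by giving optimistic values to states outside the envelope. Our algorithm uses the LAO* scheme. What is new is the action test that makes it terminate on this infinite model.

## 3 Scheduling policy design

### 3.1 System model

We use the model of Glaubius et al. (2009). There are $n\ge2$ threads. At each *step* the scheduler runs one *job* of one thread to completion. A job of thread $i$ has a run-time drawn from a known distribution $P_i$ on $\{1,\dots,\beta\}$, and all run-times are independent.

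The target shares $u_i>0$ are rational and sum to one. We write $\varepsilon=\min_i u_i$. The *period* $k$ is the least positive integer for which $ku$ is integral, so $1/\varepsilon\le k$.

### 3.2 Decision model

A state $x\in\mathbb Z_+^n$ lists the time used by each thread, and $|x|=\sum_i x_i$. The *surplus* of thread $i$ and the *cost* of $x$ are

$$z_i(x)=x_i-u_i|x|,\qquad c(x)=\sum_i z_i(x)^+=\tfrac12\sum_i|z_i(x)|,$$

where $t^+=\max\{t,0\}$. The surpluses sum to zero, so $|z_i(x)|\le c(x)$. The reward used by Glaubius et al. is $-2c$.

A policy may depend on the observed history and on private randomness. If $X_t$ is the state after $t$ steps of policy $\pi$ from $x$, then for $\gamma\in[0,1)$ we set

$$J^\pi(x)=E\sum_{t\ge1}\gamma^{t-1}c(X_t),\qquad J^*(x)=\inf_\pi J^\pi(x).$$

These values are finite, because $c$ grows by at most $\beta$ per step. Let $Q(x,a)=E[c(y)+\gamma J^*(y)]$, where $y$ is the result of running thread $a$ at $x$.

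We use two standard facts about MDPs with non-negative costs and finitely many actions (Puterman, 1994). First, $J^*(x)=\min_aQ(x,a)$. Second, a stationary policy attains $J^*$ at every state if and only if it always selects a minimiser. We call such actions and policies *optimal*.

A *wrapped state* is a class of states that differ by integer multiples of $ku$. Both $J^*$ and $Q$ are constant on these classes (Glaubius et al., 2009, Theorem 1), as are the surpluses.

## 4 Confined state model

### 4.1 Admissible actions

Define

$$\rho=n\beta,\qquad D=\rho/\varepsilon,\qquad B=\lceil7\beta\rho D\rceil=\lceil 7n^2\beta^3/\varepsilon\rceil .$$

Since $n\ge2$ and $\varepsilon\le1/2$,

$$\rho\le D/2,\qquad \beta/\varepsilon\le D/2,\qquad 1\le\beta\le D/4. \tag{1}$$

The *lead* of a state is

$$\lambda(x)=\max\Big\{B,\ \max_i\frac{z_i(x)-\beta}{u_i}\Big\}.$$

Thread $a$ is *admissible* at $x$ if $z_a(x)<u_a\lambda(x)$. For an integer $b\ge B$, let

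$$\Omega_b=\{x:\lambda(x)\le b\}=\{x: z_i(x)\le u_ib+\beta\text{ for all }i\}.$$

The set $\Omega_B$ contains $0$, and on it the test is simply $z_a(x)<u_aB$. None of these definitions involves $\gamma$ or the probabilities $P_i$.

**Lemma 1:** *Every state has an admissible thread. If an admissible thread runs for time $\theta$ and takes $x$ to $y$, then $\lambda(y)\le\max\{B,\lambda(x)-\theta\}$. On $\Omega_b$ we have $c\le b+\rho$, and the number of wrapped states in $\Omega_b$ is at most*

$$\nu_b=k\binom{b+\rho+n-1}{n-1}.$$

*Proof:* A thread with non-positive surplus is admissible. If $a$ is the thread that runs, then $z_a(y)<u_a(\lambda(x)-\theta)+\theta$. For $i\ne a$ we have $z_i(y)\le u_i(\lambda(x)-\theta)+\beta$. This bounds $\lambda(y)$. Summing $z_i^+\le u_ib+\beta$ bounds $c$.

For $x\in\Omega_b$, the integers $d_i=\lfloor u_i(|x|+b)\rfloor+\beta-x_i$ are non-negative. Their sum is at most $b+\rho$ and depends only on $|x|$ modulo $k$. That residue and the vector $d$ determine the wrapped state, which gives the count. ∎

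The wrapped states of $\Omega_b$ and their admissible actions therefore form a finite MDP, which we call the *confined model* $M_b$. It remains to show that nothing is lost by discarding the other actions.

### 4.2 Postponing jobs

Fix a state $x$, a thread $a$ that is not admissible at $x$, and a deterministic, possibly history-dependent policy $\pi$ that begins by running $a$. With $s=|x|+\lambda(x)$, we have

$$s\ge|x|+B,\qquad x_i\le u_is+\beta\ \text{ for all }i,\qquad x_a\ge u_as. \tag{2}$$

We will build a better policy $\sigma$ in three stages. In the first, it postpones the jobs that are not due before time $s$, and gains on $\pi$ over a long run of steps. In the other two, it rejoins $\pi$ at a cost that does not depend on $B$.

Draw in advance an infinite sequence of run-times for each thread. A policy learns a run-time only by running that job. Let $X_t$ and $Y_t$ be the trajectories of $\pi$ and $\sigma$ from $x$ on these same sequences.

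Call a job of thread $i$ *early* if the thread's usage just before that job is less than $u_is$, and *late* otherwise. This classification does not depend on the policy, and all jobs of $a$ are late. Let $N$ be the number of early jobs, and let $m$ be the state reached by running exactly these jobs. By (2),

$$u_is\le m_i\le u_is+\beta,\qquad s\le|m|\le s+\rho. \tag{3}$$

The policy $\sigma$ privately draws a second, independent sequence from each $P_i$. The *shadow* $X'_t$ is the trajectory of $\pi$ when the early jobs keep their true run-times and the late jobs take the private ones.

The number of early jobs of a thread is a bounded stopping time for that thread's sequence. Replacing the rest of the sequence by fresh samples therefore leaves its law unchanged, and it does not change $N$. Hence

$$(X',N)\text{ has the same law as }(X,N). \tag{4}$$

*Stage 1.* At each step $t=1,\dots,N$, the policy $\sigma$ examines the shadow's $t$-th job.

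- If it is an early job that $\sigma$ has not yet run, $\sigma$ runs it.
- Otherwise, among the threads with an early job remaining, $\sigma$ runs one with the least surplus at $Y_{t-1}$. We call this job a *filler*.

By induction, after step $t$ the policy $\sigma$ has run every early job that the shadow has run. It can therefore compute $X'_t$, and the shadow's next action, from what it has observed. It runs only early jobs in this stage, so $Y_N=m$.

**Lemma 2:** *For every outcome there is an integer $G$ with $6\rho D\le G\le N$ and $N-G\le 3D/2$ such that*

$$c(Y_t)\le c(X'_t)-1\quad(1\le t\le G),\qquad c(Y_t)\le c(X'_t)+\rho\quad(G<t\le N).$$

*Proof:* Let $G$ be the first step with $|Y_G|>s-D$. By (3), $G\le N$ and

$$N-G\le|m|-|Y_G|<\rho+D\le3D/2.$$

By (2), $G\beta>B-D$, so $G\ge6\rho D$. Also $|Y_t|\le s-D+\beta\le s$ for $t\le G$.

We next show that a filler is always run from a non-positive surplus. If $|Y_{t-1}|<s$, every thread with non-positive surplus has an early job remaining. If $|Y_{t-1}|\ge s$, every thread with an early job remaining has negative surplus.

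When $t\le G$, more is true. We have $|Y_{t-1}|\le s-D$, so (2) gives $z_a(Y_{t-1})\ge u_aD\ge n\beta$. Some thread therefore has surplus at most $-\beta$, and so does the thread chosen for a filler.

Now fix $1\le t\le N$. If $|Y_t|>s$, then $t>G$, and (3) gives $z_i(Y_t)\le\beta$ for all $i$. Thus $c(Y_t)\le\rho$, as required. Assume from here on that $|Y_t|\le s$, and put

$$e=(X'_t-Y_t)^+,\qquad f=(Y_t-X'_t)^+ .$$

The shadow's first job is late, so $|e|\ge1$. The shadow has run at most $t-1$ early jobs and $\sigma$ has run $t$, so $|f|\ge1$.

If $e_i>0$, the shadow has run a late job of $i$. Then $Y_{t,i}=m_i\ge u_is$, and so $z_i(Y_t)\ge0$.

If $f_i>0$, the shadow has not run the job of $i$ that $\sigma$ ran most recently. That job was therefore a filler, and the surplus of $i$ has not increased since it finished. Hence $z_i(Y_t)\le\beta$, and $z_i(Y_t)\le0$ if $t\le G$.

Let $I=\{i:f_i=0,\ z_i(Y_t)\ge0\}$ and $u_I=\sum_{i\in I}u_i$. Since $I$ contains the support of $e$,

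$$c(X'_t)\ge\sum_{i\in I}z_i(X'_t)=\sum_{i\in I}z_i(Y_t)+(1-u_I)|e|+u_I|f|\ge\sum_{i\in I}z_i(Y_t)+1 .$$

On the other hand,

$$c(Y_t)=\sum_{i\in I}z_i(Y_t)+\sum_{i:f_i>0}z_i(Y_t)^+ .$$

The last sum is at most $\rho$, and it vanishes when $t\le G$. ∎

### 4.3 Rejoining the original policy

After step $N$ the shadow is discarded. Let $R_t$, for $t\ge N$, be the trajectory that starts at $R_N=m$ and, in each state $y$, runs a thread attaining $v(y)=\min_i y_i/u_i$.

The inequalities $y_i\le u_iv(y)+\beta$ hold at $m$ by (3), and this rule preserves them. Since $v(y)\le|y|$, every $t\ge N$ satisfies

$$z_i(R_t)\le\beta\ \text{ for all }i,\qquad c(R_t)\le\rho,\qquad |R_t|\le v(R_t)+\rho . \tag{5}$$

Let $T$ be the first step $t\ge N$ at which the true trajectory of $\pi$ has $c(X_t)\le\rho$. Let $T'$ be the first step $t\ge N$ at which $R_t\ge X_T$ componentwise. If there is no such $T$, set $T=T'=\infty$. Otherwise $T'$ is finite, because $v(R_t)\to\infty$ by (5). Counting jobs shows that $T'\ge T$.

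*Stage 2.* The policy $\sigma$ follows $R$ until step $T'$.

It can recognise this step. At step $N$ and after each later job, it replays $\pi$ from $x$ on the true run-times observed so far, stopping when $\pi$ asks for an unobserved job. Step $T'$ is the first at which this replay reaches some step $r\ge N$ with $c(X_r)\le\rho$.

*Stage 3.* After step $T'$, the policy $\sigma$ continues the replay and runs each unobserved job that $\pi$ asks for.

Thus $\sigma$ never uses a run-time that it has not observed or privately drawn, and it is a valid policy.

**Lemma 3:** *For every outcome and every $h>N$,*

$$\sum_{t=N+1}^h c(Y_t)\le\sum_{t=N+1}^h c(X_t)+4\rho D .$$

*Proof:* For $N<t<T$ we have $c(Y_t)\le\rho<c(X_t)$. This settles the case $T=\infty$. Otherwise put $w=X_T$ and $q=R_{T'}$. We have $|z_i(w)|\le\rho$ for all $i$.

We first bound $T'-T$. The states $R_T$ and $w$ each result from $T$ jobs taken from the same sequences. Some thread $i$ therefore has $R_{T,i}\ge w_i$. For that thread, (5) gives $u_i|R_T|+\beta\ge u_i|w|-\rho$, so

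$$|R_T|\ge|w|-3D/2 .$$

At step $t=\max\{T,T'-1\}$, some thread $j$ has $R_{t,j}\le w_j$. This follows from the job count if $t=T$, and from the definition of $T'$ otherwise. Hence $v(R_t)\le w_j/u_j\le|w|+D$. By (5) and (1),

$$|q|\le|w|+D+\rho+\beta\le|w|+7D/4 .$$

Every job takes at least one unit of time, so $T'-T+1\le13D/4+1\le7D/2$. Steps $T,\dots,T'$ therefore cost $\sigma$ at most $7\rho D/2$ in total.

Now let $t>T'$, and let $r>T$ be the step at which $\pi$ runs the job that $\sigma$ runs at step $t$. The jobs run by $\sigma$ up to step $t$ are exactly those in $X_r$ together with those in $q$. Thus $r\le t$, and $Y_t$ is the componentwise maximum of $X_r$ and $q$. Distinct values of $t$ give distinct values of $r$.

If $Y_{t,i}=X_{r,i}$, then $z_i(Y_t)\le z_i(X_r)$, since $|Y_t|\ge|X_r|$. If $Y_{t,i}=q_i$, then $z_i(Y_t)\le\beta-u_i(t-T')$ by (5). Consequently $c(Y_t)\le c(X_r)+\rho$ always, and $c(Y_t)\le c(X_r)$ once $t-T'\ge\beta/\varepsilon$.

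Charge step $t$ of $\sigma$ to step $r$ of $\pi$. These steps of $\pi$ come after $T$, so they have not been used before. The total excess is at most $\rho\beta/\varepsilon\le\rho D/2$. Adding $7\rho D/2$ proves the lemma. ∎

### 4.4 Exactness of the confined model

All the gains of $\sigma$ come before any of its losses, so the comparison holds wherever the schedule is cut off.

**Theorem 1:** *Suppose that thread $a$ is not admissible at $x$, and let $\pi$ be any policy that begins by running $a$. There is a policy $\sigma$ whose trajectory $Y$ from $x$ satisfies*

$$E\sum_{t=1}^h c(Y_t)\le E\sum_{t=1}^h c(X_t)-1\qquad\text{for every }h\ge1,$$

*where $X$ is the trajectory of $\pi$.*

*Proof:* By conditioning on the private randomness of $\pi$, we may take $\pi$ to be deterministic. Let $\sigma$ be the policy constructed above. We claim that for every outcome

$$\sum_{t=1}^h c(Y_t)\le\sum_{t=1}^{\min\{h,N\}}c(X'_t)+\sum_{N<t\le h}c(X_t)-1 . \tag{6}$$

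If $h\le G$, this follows from Lemma 2. If $h>G$, Lemmas 2 and 3 show that the left side exceeds the two sums on the right by at most

$$-G+\rho(N-G)+4\rho D\le-\rho D/2\le-1 .$$

This proves (6). Now take expectations. By (4), replacing $X'$ by $X$ in the first sum on the right does not change its expectation. ∎

**Theorem 2:** *In the model of Section 3, for every $\gamma\in[0,1)$:*

1. *If $a$ is not admissible at $x$, then $Q(x,a)\ge J^*(x)+1$.*
2. *For every integer $b\ge B$, no optimal policy leaves $\Omega_b$. The confined model $M_b$, which has at most $\nu_b$ states, has the same optimal values and optimal actions as the full model on $\Omega_b$.*

*Proof:* Let $\pi$ run $a$ and then follow an optimal policy, so that $J^\pi(x)=Q(x,a)$. Any non-negative sequence $(c_t)$ satisfies

$$\sum_{t\ge1}\gamma^{t-1}c_t=(1-\gamma)\sum_{h\ge1}\gamma^{h-1}\sum_{t=1}^hc_t . \tag{7}$$

Theorem 1 therefore gives $J^*(x)\le J^\sigma(x)\le Q(x,a)-1$, which is part 1.

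Optimal policies thus use only admissible actions, and they remain in $\Omega_b$ by Lemma 1. By periodicity, one of them depends only on the wrapped state, so it is a policy of $M_b$. Conversely, every policy of $M_b$ can be run in the full model at the same cost. The optimal values therefore agree, and so do the values of admissible actions. By part 1 the optimal actions agree as well. ∎

Because $M_b$ does not change with $\gamma$, we can also let the discounting vanish.

**Corollary 1:** *For every integer $b\ge B$, some stationary policy of $M_b$ attains $J^*$ on $\Omega_b$ for all $\gamma$ sufficiently close to one. From every state of $\Omega_b$, it minimises the average cost $\limsup_h h^{-1}E\sum_{t\le h}c(X_t)$ among all policies of the full model.*

*Proof:* Every finite MDP has a stationary policy that is optimal for all discount factors sufficiently close to one (Blackwell, 1962). Let $\pi^\circ$ be such a policy for $M_b$. Theorem 2 gives the first claim.

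By (7), the average cost of any policy $\pi$ is at least $\limsup_{\gamma\to1}(1-\gamma)J^\pi(x)$. This is at least $\lim_{\gamma\to1}(1-\gamma)J^{\pi^\circ}(x)$. That limit is the average cost of $\pi^\circ$, since $\pi^\circ$ induces a finite Markov chain. ∎

## 5 Policy iteration

### 5.1 Two failures of ESPI

ESPI works on wrapped states and takes a finite initial set $X_I$ and a default policy $\pi_0$. At iteration $t$ it finds the set $E_t$ of states reachable from $X_I$ under $\pi_t$. On $E_t$, the new policy $\pi_{t+1}$ chooses an action minimising $E[c(y)+\gamma J^{\pi_t}(y)]$. Outside $E_t$ it reverts to $\pi_0$. The algorithm halts when the policy does not change.

We take $X_I=\{0\}$ and the greedy default policy, which minimises the next cost. Both choices are suggested by Glaubius et al. (2009). The greedy policy breaks ties by lowest index. The improvement step keeps the current action if it is a minimiser, and otherwise takes the minimiser of lowest index.

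Our instances have deterministic run-times $\theta_i$ and shares $u_i=\theta_i/k$, where $k=\sum_i\theta_i$. A *round*, in which every thread runs once, returns to the wrapped state $0$. If thread $i$ has run $j_i$ times, then

$$k\,c(x)=\sum_i\theta_i\,(|x|-kj_i)^+ . \tag{8}$$

For $|x|\le k$ this is $|x|$ times the total run-time of the threads not yet run. All costs quoted below are multiplied by $k$.

On these instances the greedy policy meets the condition of Glaubius et al. (2009, Lemma 3) that it raise the cost in only finitely many wrapped states. Indeed, if $c(x)>\rho$ then some surplus is at most $-\beta$, and running that thread does not raise the cost.

**Theorem 3:** *Let $4/5\le\gamma<1$, and run ESPI with the choices above.*

1. *For run-times $(2,2,3,3,3,3)$, ESPI halts at a policy that is not optimal from $0$.*
2. *For run-times $(1,1,1,3,3)$, ESPI never halts.*

*Proof:* Each instance has short threads (S) and long threads (L). We describe a state, up to exchange of identical threads, by listing the threads that have run. A square marks a thread that has run twice. A *repeat* is a second run of some thread before every thread has run. The costs and greedy choices in the tables are direct evaluations of (8).

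*Part 1.* The first row of Table 1 is the greedy trajectory. Changing one action in its first round either gives a state of the same type or enters one of the other rows. The greedy policy then follows that row, and at step 9 every row is at SSL.

**Table 1** States and costs for run-times $(2,2,3,3,3,3)$

| Step | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Greedy | S 28 | SS 48 | SSL 63 | SSLL 60 | SSLLL 39 | 0 | S 28 | SS 48 |
| L sooner | L 39 | SL 55 | SSL 63 | SSLL 60 | SSLLL 39 | 0 | S 28 | SS 48 |
| Repeat S | | S² 56 | S²S 72 | S²SL 81 | S²SLL 72 | S²SLLL 45 | S 28 | SS 48 |
| Repeat L | | | | SSL² 90 | SSL²L 78 | SSL²LL 48 | L 39 | SL 55 |

No entry is smaller than the greedy entry in its column. No action improves on $\pi_0$, so ESPI returns it.

However, a round in the order S, L, L, L, L, S has costs $28,55,64,55,28,0$. Its discounted cost differs from that of a greedy round by $\gamma(7+\gamma-5\gamma^2-11\gamma^3)$, which is negative for $\gamma\ge4/5$. Thus $\pi_0$ is not optimal.

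*Part 2.* We write a dispatch order in square brackets, and use the same symbol for the discounted cost of a round in that order. The greedy policy follows [SSSLL] from $0$. From L, SL or SSL it runs the other long thread and then completes the round. The last four rows of Table 2 show its continuation after each repeat that is available along [SSSLL] or [SLLSS].

**Table 2** States and costs for run-times $(1,1,1,3,3)$

| Step | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| [SSLLS] | 8 | 14 | 20 | 8 | 0 | |
| [SLLSS] | 8 | 20 | 14 | 8 | 0 | |
| [SLSLS] | 8 | 20 | 20 | 8 | 0 | |
| [SSSLL] | 8 | 14 | 18 | 18 | 0 | |
| [LLSSS] | 18 | 18 | 14 | 8 | 0 | |
| Repeat S | | S² 16 | S²S 21 | S²SS 24 | S²SSL 21 | S 8 |
| Repeat S | | | S²L 25 | S²LL 16 | S²SLL 9 | S 8 |
| Repeat L | | | SL² 35 | SL²L 24 | SSL²L 21 | L 18 |
| Repeat L | | | | | SSSL² 27 | L 18 |

For $4/5\le\gamma<1$ the table gives

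$$[\mathrm{SSLLS}]<[\mathrm{SLLSS}]<[\mathrm{SSSLL}]<[\mathrm{LLSSS}],\qquad[\mathrm{SLLSS}]<[\mathrm{SLSLS}].$$

Each policy below follows [SSSLL] or [SLLSS] from $0$, and is greedy at states that contain a repeat. A repeat never improves such a policy, for two reasons:

- It adds at least $9\gamma^4$ to the discounted cost of steps 1 to 5. The only saving at any of these steps is $4\gamma$, for S² against [SLLSS], and this is outweighed by a loss of $7\gamma^2$ at the next step.
- Steps 6 to 10 follow one of the listed orders and end at $0$. They save at most $\gamma^5([\mathrm{SSSLL}]-[\mathrm{SSLLS}])\le8\gamma^5$.

All other actions lead back to $0$ at step 5, so they are compared by the cost of one round. We now name states by the set of threads that have run.

*Iteration 0.* The policy visits $0,\{1\},\{1,2\},\{1,2,3\},\{1,2,3,4\}$. A long thread gives [SLLSS] at $\{1\}$ and [SSLLS] at $\{1,2\}$. So $\pi_1$ runs thread 4 at these two states, and agrees with $\pi_0$ elsewhere.

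*Iteration 1.* The policy visits $0,\{1\},\{1,4\},\{1,4,5\},\{1,2,4,5\}$. At both $0$ and $\{1\}$ the unique best action is thread 2, which under $\pi_1$ leads through $\{1,2\}$ to [SSLLS]. No other visited state is improved. But $\{1,2\}$ is not in $E_1$, so its action reverts to the default. Hence $\pi_2$ equals $\pi_0$, except that it runs thread 2 at $0$.

Iterations 2 and 3 repeat these steps with threads 1 and 2 exchanged. Thus $\pi_4=\pi_0$, and the policy changes on $E_t$ at every iteration. ∎

In the second instance $\pi_2$ is strictly worse than $\pi_1$ at $0$. The informal termination argument for ESPI assumes that values improve monotonically, and reverting to the default policy breaks this assumption.

### 5.2 Confined state expansion

By Theorem 2, ordinary policy iteration on $M_b$ is globally optimal. We can also keep the feature of ESPI that states are generated only when a candidate policy reaches them.

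For a finite set $E$ of wrapped states, let $M[E]$ be the MDP on $E$ that allows only admissible actions. It stops, with no further cost, after the first step that leaves $E$.

**Algorithm 1** Confined expansion from a finite, non-empty set $X_I$

1. Set $E:=X_I$.
2. Compute an optimal stationary policy $\pi$ of $M[E]$.
3. Let $F$ be the set of states outside $E$ at which $\pi$, started in $X_I$, stops with positive probability.
4. If $F$ is empty, return $\pi$. Otherwise set $E:=E\cup F$ and go to step 2.

**Theorem 4:** *Let $b=\lceil\max_{x\in X_I}\lambda(x)\rceil$. For every $\gamma\in[0,1)$, Algorithm 1 halts within $\nu_b$ iterations. Its output satisfies $J^\pi(x)=J^*(x)$ at every state that it can reach from $X_I$. If $\gamma$ and the probabilities $P_i(\theta)$ are rational, it can be implemented in time polynomial in $\nu_b$ and the input length.*

*Proof:* By Lemma 1, $E$ stays inside $\Omega_b$. It grows at every iteration but the last, which bounds the number of iterations.

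Let $J_E$ be the optimal value of $M[E]$. By Theorem 2, an optimal policy of the wrapped model is allowed in $M[E]$. Stopping only removes non-negative costs, so $J_E\le J^*$ on $E$. When $F$ is empty, $\pi$ never stops from any state $x$ that it reaches from $X_I$. Hence $J^\pi(x)=J_E(x)\le J^*(x)$, and equality follows.

Finally, a finite discounted MDP with rational data can be solved exactly in polynomial time through its linear programming formulation (Puterman, 1994, Section 6.9). ∎

For $X_I=\{0\}$ we have $b=B\le7n^2\beta^3k$, so $\nu_B=(n\beta k)^{O(n)}$. For fixed $n$ the running time is thus polynomial in $k$, $\beta$ and the input length. The discount factor enters this bound only through the number of bits needed to write it.

## 6 Discussion

*Tightness:* the threshold $B$ is linear in $1/\varepsilon$. This dependence cannot be reduced for sets of the form $\Omega_b$.

**Proposition 1:** *Let $n\ge10$ and $\beta\ge2$, and let $\varepsilon\in(0,1/n]$ be rational. There is an instance with these parameters in which, for all sufficiently small $\gamma$, every optimal policy started at $0$ reaches a state with $(z_1-\beta)/u_1\ge n\beta/(5\varepsilon)$.*

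*Proof:* Give thread 1 run-time 1 and share $\varepsilon$. Give every other thread run-time $\beta$ and share $(1-\varepsilon)/(n-1)$.

At the state $(j,0,\dots,0)$, running thread 1 leads to cost $(j+1)(1-\varepsilon)$. Running a thread $i\ne1$ leads to cost at least

$$z_1+z_i=(j+\beta)(1-\varepsilon)\frac{n-2}{n-1}.$$

The first quantity is strictly smaller whenever $j<j^*=(\beta-1)(n-2)-1$. At each state $\gamma J^*\to0$ as $\gamma\to0$. So for small $\gamma$, thread 1 is the only optimal action at these finitely many states.

At $(j^*,0,\dots,0)$ we have $z_1=j^*(1-\varepsilon)\ge0.45\,\beta(n-3)\ge\beta+n\beta/5$. ∎

*Verification:* some guarantees now hold before any policy is computed. From $0$, every admissible policy, and hence every optimal policy, satisfies

$$-(B+\rho)\le z_i\le u_iB+\beta$$

after every job. A waiting thread loses surplus at rate $u_i$, so thread $i$ never waits longer than $2(B+\rho)/u_i$. After a disturbance that moves the system to a state $x$, Lemma 1 shows that it is back in $\Omega_B$ at every decision point at least $\lambda(x)-B$ time units later.

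These guarantees survive errors in the run-time distributions, provided that the bound $\beta$ is correct. Likewise, a property verified for all paths of $M_B$, with every run-time in $\{1,\dots,\beta\}$ allowed, holds from $0$ for the optimal policies of every discount factor and every such set of distributions.

## 7 Conclusions and future work

For independent, bounded integer run-times and rational targets, the utilisation scheduling MDP has an exact finite model that does not change with the discount factor. This gives a terminating, globally optimal algorithm for discounted cost, and a finite solution of the average cost problem. ESPI as published guarantees neither termination nor global optimality.

Two quantitative questions remain open. Our upper and lower bounds on $B$ differ by a factor of order $n\beta^2$. In addition, Proposition 1 concerns the lead rather than the cost, so the costs reached by optimal policies from $0$ may admit a bound that depends only on $n$ and $\beta$.
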